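\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Rf}{\mathsf{R}}
\newcommand{\Df}{\mathsf{D}}
\newcommand{\Ef}{\mathsf{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\mmse}{mmse}

\begin{document}

\title{Exact Rate-Distortion-Classification Regions for Indirect Wyner-Ziv Coding of Long Gaussian Frames}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In indirect Wyner-Ziv coding, a decoder with side information $Y$ recovers both a source $X$ and a latent label $S$. This paper considers Gaussian mixtures in which one label sets the dependence between $X$ and $Y$ over a frame of $m$ samples, and many frames are coded together. We study the rate, the mean squared error and the exponent of the classification error as $m\to\infty$. We determine the exact region when $Y$ is an unknown orthogonal transform of $X$ plus white noise, provided that the possible transforms preserve the law of $X$ and form a finite group or a finite commuting set. This covers an unknown sign, phase, cyclic shift or permutation. For centered scalar mixtures with a common law of $X$ and any finite number of classes, we determine the best exponent compatible with minimum distortion. For two such classes with equal marginals, reconstruction and classification can be optimal together at every rate if and only if the product of the two correlations is non-positive. In that case the whole region is obtained.
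\end{abstract}

\section{Introduction}
This paper concerns the compression of a source $X$ for a decoder that holds side information $Y$~\cite{wz} and also has to recover a latent source $S$~\cite{witsenhausen}. Wei, Mary and Dupraz~\cite{wmd} gave the rate-distortion function of this indirect Wyner-Ziv problem as an optimization over test channels, together with a second-order achievability bound. Their main example is a Gaussian mixture in which $S$ is the sign of the correlation between $X$ and $Y$. Such a label is independent of each observation taken alone, so the encoder cannot classify and send its decision. The example raises two questions. How reliable can classification be at a given rate? Does it compete with the reconstruction of $X$? In~\cite{wmd} the optimal test channel is unknown, and an achievable region is computed numerically. Later second-order results for Wyner-Ziv coding~\cite{lili,zhou} concern discrete sources and do not answer these questions.

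A related line of work is distributed hypothesis testing~\cite{ac,han,hk,sha}, where a single binary label is decided from a fixed-length message. The Stein exponent is known for testing against independence~\cite{ac}, against conditional independence~\cite{rw} and against dependence~\cite{ww}. A distortion constraint was added in~\cite{kpd}, with an exact region for testing against independence. For general pairs of Gaussian correlations, upper bounds on the Stein exponent appear in~\cite{rw,hlps,wg}. The indirect Wyner-Ziv problem differs from these in that all types of error count, there may be many classes, and the rate is shared between many labels.

Here, we let each label govern a frame of $m$ samples and answer both questions as $m\to\infty$, when the classification error decays as $e^{-mE}$. Our main result, Theorem~\ref{thm:sym}, is the exact region of rate, distortion and exponent when the labels are symmetries of a Gaussian vector source that form a finite group or commute. It contains the mixture evaluated in~\cite{wmd}, as well as problems with more than two classes, which were left there for future work. Theorem~\ref{thm:scalar} treats scalar mixtures in which the quality of the side information depends on the class. For two classes with equal marginals, it shows that the two tasks conflict at some rate exactly when the correlations have the same strict sign. In that case we obtain only the minimum-distortion boundary of the region. We do not obtain a closed form for $m=1$.

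The main difficulty is the converse. We move the side information from its law under one class to an intermediate law, and charge this motion to a conditional expectation that plays the role of the codeword for an arbitrary code. Rate, distortion and exponent are then controlled by three different averages of the same monotone function. Several ingredients are known. The conditional expectation is a matrix form of F\"ollmer's drift (see~\cite{lehec}), and its monotonicity is a form of the single-crossing property~\cite{gwsv}. Realizing a path of Gaussian channels by a drift is the idea of stochastic interpolants~\cite{abv}. The use of reverse hypercontractivity follows~\cite{lhv}. The achievability scheme adapts the joint-type test of~\cite{han,hk}.

Section~\ref{sec:problem} introduces the models. Section~\ref{sec:regions} states the asymptotic regions, and Section~\ref{sec:converse} proves the converse bound behind them. Section~\ref{sec:example} evaluates examples. The remaining proofs are in the appendices.

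\section{Problem statement}\label{sec:problem}

\subsection{Notation}
Logarithms are natural. We write $\|\cdot\|$ for the Euclidean or operator norm, $\preceq$ for the positive semi-definite order, and $\mmse(X|W)=\EE\|X-\EE[X|W]\|^2$. A frame is a vector of $\RR^N$, $N=md$, made of $m$ samples in $\RR^d$. A $d\times d$ matrix acts on a frame sample by sample. The \emph{association inequality} is Chebyshev's inequality $\EE[fg]\le\EE[f]\,\EE[g]$, for a non-decreasing function $f$ and a non-increasing function $g$ of one real random variable.

\subsection{Source definitions}
The label $S$ takes values in a finite set $\set S$, $|\set S|\ge2$, with probabilities $p_j\ge p_{\min}>0$. The frame $X$ has i.i.d.\ $\set N(0,K)$ samples, with $K\succ0$. The noise is $Z\sim\set N(0,I_N)$, and $S,X,Z$ are independent.

\emph{Model A (symmetry label).} The set $\set S$ consists of orthogonal $d\times d$ matrices that commute with $K$. Either $\set S$ is a group, or its elements commute with each other. The side information is
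\begin{equation}
Y=SX+Z .
\end{equation}
The label is then independent of $X$ and independent of $Y$.

\emph{Model B (scalar mixture).} Here $d=1$, $K=1$, and
\begin{equation}
Y=a_SX+\sqrt{\nu_S}\,Z,
\end{equation}
where the pairs $(a_j,\nu_j)\in\RR\times(0,\infty)$ are distinct. After scaling, the non-degenerate mixtures of~\cite{wmd} are the case of two classes with $a_j^2+\nu_j=1$, and $a_j$ is the correlation coefficient.

We denote by $E_c$ the smallest Chernoff information between the laws of one sample of $(X,Y)$ under two different classes. It is the exponent of the Bayes error when $X$ is not compressed~\cite{chernoff}. In Model A,
\[
E_c=\min_{g\ne h}\tfrac12\log\det\big(I+\tfrac14(g-h)K(g-h)^T\big).
\]

\subsection{Indirect Wyner-Ziv source coding scheme}
A code of rate $R$ maps $n$ i.i.d.\ frames to one of at most $e^{nmR}$ messages. From the message and the $n$ frames of side information, the decoder estimates every frame and every label. The distortion $D$ is the mean squared error per sample, and $D_s$ is the expected fraction of wrong labels.

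\begin{definition}[Achievable triple]
A triple $(R,D,E)$ with $E\ge0$ is achievable if, for every $\eta>0$ and all large $m$, there is a code, for some $n$, with rate at most $R+\eta$, distortion at most $D+\eta$, and $D_s\le e^{-m(E-\eta)}$.
\end{definition}

The set of achievable triples is closed. A \emph{test channel} is a variable $U$ in a Polish space, with $U-X-(Y,S)$, together with maps $\hat x(U,Y)$ and $\hat s(U,Y)$. Its rate, distortion and error probability are
\[
\tfrac1m I(X;U|Y),\qquad \tfrac1m\EE\|X-\hat x(U,Y)\|^2,\qquad \PP[\hat s(U,Y)\ne S].
\]
By the indirect Wyner-Ziv theorem~\cite[Theorem~1]{wmd}, with frames as letters, codes may be replaced by test channels in the definition. This remains true for our continuous alphabets. The converse is unchanged, with $U$ made of a uniform frame index, the message and the side information of the other frames. For achievability, the Poisson matching bound~\cite{la}, \cite[Theorem~2]{wmd} and the law of large numbers give a vanishing excess probability as $n\to\infty$. This controls the expected distortions once $\hat x$ is clipped at a large level.

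The Markov chain gives $I(X;U|Y)=I(S;U|Y)+I(X;U|Y,S)$, so that
\begin{equation}\label{eq:genie}
I(X;U|Y,S)\le I(X;U|Y)\le I(X;U|Y,S)+\log|\set S| .
\end{equation}

\section{Asymptotic rate-distortion-classification analysis}\label{sec:regions}

\subsection{Region for a symmetry label}
For labels $g\neq h$ in Model A, let $M_{gh}=(g-h)^T(g-h)$ in the commuting case, and
\begin{equation}\label{eq:M}
M_{gh}=\frac1{|\set S|}\sum_{f\in\set S}(gf-hf)^T(gf-hf)
\end{equation}
in the group case. These positive semi-definite matrices commute with the labels, with $K$ and with each other. Let $\Pi_1,\dots,\Pi_L$ be the projections onto the joint eigenspaces of $K$ and all the $M_{gh}$. They also commute with the labels. Let $d_\ell$ be the rank of $\Pi_\ell$ and write $K=\sum_\ell k_\ell\Pi_\ell$.

For $r=(r_1,\dots,r_L)$ with $0<r_\ell\le k_\ell$, put $\Sigma=\sum_\ell r_\ell\Pi_\ell$ and
\begin{align}
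\Rf(r)&=\sum_\ell\frac{d_\ell}{2}\log\frac{1+1/r_\ell}{1+1/k_\ell},\qquad
\Df(r)=\sum_\ell\frac{d_\ell r_\ell}{1+r_\ell},\\
\Ef(r)&=\frac18\min_{g\ne h}\tr\big[(g-h)(K-\Sigma)(g-h)^T\big].\label{eq:EA}
\end{align}

\begin{theorem}[Region for Model A]\label{thm:sym}
In Model A, $(R,D,E)$ is achievable if and only if, for some $r\in\prod_\ell(0,k_\ell]$,
\[
R\ge\Rf(r),\qquad D\ge\Df(r),\qquad 0\le E\le\min\{\Ef(r),E_c\}.
\]
\end{theorem}

The converse is proved in Section~\ref{sec:converse} and achievability in Appendix~\ref{app:ach}. The matrix $K-\Sigma$ is the covariance of a Gaussian quantization of $X$. Thus $8\Ef(r)$ is the minimum squared distance, per sample, between the images of the quantized frame under the labels, as in Slepian's group codes~\cite{slepian}. The quantization error does not add to the noise in~\eqref{eq:EA}.

\subsection{Scalar mixtures}
In Model B, let $\gamma_j=a_j^2/\nu_j$. For $r\in(0,1)$, put
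\begin{equation}
\Rf(r)=\sum_j\frac{p_j}{2}\log\frac{1/r+\gamma_j}{1+\gamma_j},\qquad
\Df(r)=\sum_j\frac{p_jr}{1+r\gamma_j}.
\end{equation}
For $v>0$, let $\kappa_j=\kappa_j(v)>0$ solve $v=\kappa_j^2a_j^2r+\kappa_j\nu_j$. For $b\in\RR$, define
\begin{align}
H_j(b,v)&=\frac{(1-r)(b-a_j)^2+ra_j^2(\kappa_j-1)^2}{2\nu_j}+\frac{\kappa_j-1-\log\kappa_j}{2},\label{eq:H}\\
\Ef(r)&=\min_{i\neq j}\ \min_{b,v}\ \max\{H_i(b,v),H_j(b,v)\}.\label{eq:EB}
\end{align}
The function $H_j$ is a Gaussian form of the exponent of~\cite{han}. It is strictly convex, has compact sublevel sets and minimum $0$, and satisfies
\begin{equation}\label{eq:grad}
\partial_bH_j=\frac{(1-r)(b-a_j)}{\nu_j},\qquad \partial_vH_j=\frac{1-1/\kappa_j}{2\nu_j}.
\end{equation}

\begin{theorem}[Scalar mixtures]\label{thm:scalar}
In Model B, let $R>0$, let $r$ solve $\Rf(r)=R$, and put $E^\star(R)=\min\{\Ef(r),E_c\}$.
\begin{enumerate}
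\item[(a)] The smallest achievable distortion at rate $R$ is $\Df(r)$. The triple $(R,\Df(r),E)$ is achievable if and only if $0\le E\le E^\star(R)$.
\item[(b)] For two classes with $a_0a_1\le0$, the triple $(R,D,E)$ is achievable if and only if $D\ge\Df(r)$ and $0\le E\le E^\star(R)$.
\item[(c)] For two classes with $a_0a_1>0$ and $a_j^2+\nu_j=1$, and for every small enough $R>0$, some triple $(R,1,E)$ with $E>E^\star(R)$ is achievable.
\end{enumerate}
\end{theorem}

The proof is in Appendices~\ref{app:ach}--\ref{app:same}. In case (b), giving up reconstruction does not improve classification. In case (c) it does, so by (a) the two optima cannot be reached together. The better classifier uses a description that the decoder can resolve only under the stronger correlation. Failure to resolve it then indicates the weaker class.

\section{Non-asymptotic converse bound}\label{sec:converse}

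\subsection{A substitute for the codeword}
Let $X\in\RR^N$ have any law with a finite second moment, and fix $\Sigma\succ0$. For a matrix $\Gamma\succeq0$, let $W_\Gamma\sim\set N(0,\Gamma)$ be independent of $X$, and define
\begin{equation}\label{eq:V}
\xi_\Gamma=\Gamma X+W_\Gamma,\qquad
V_\Gamma=\EE[X-\Sigma W_\Gamma\,|\,\xi_\Gamma]=(I+\Sigma\Gamma)\EE[X|\xi_\Gamma]-\Sigma\xi_\Gamma .
\end{equation}
We write $\xi_\gamma,V_\gamma$ when $\Gamma=\gamma I$. If $X\sim\set N(u,\Sigma)$, then $V_\Gamma=u$ for all $\Gamma$. We will apply~\eqref{eq:V} to the law of $X$ given $U$.

\begin{lemma}\label{lem:mono}
The matrix $\EE[V_\Gamma V_\Gamma^T]$ is non-decreasing in $\Gamma$ for the order $\preceq$. If $\Delta_\Gamma$ is the covariance of $X-\EE[X|\xi_\Gamma]$, then
\begin{equation}\label{eq:energy}
\EE[V_\Gamma V_\Gamma^T]=\EE[XX^T]+\Sigma\Gamma\Sigma-(I+\Sigma\Gamma)\Delta_\Gamma(I+\Gamma\Sigma).
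\end{equation}
\end{lemma}
\begin{proof}
For $\Gamma'\succeq\Gamma$, write $\xi_{\Gamma'}=\xi_\Gamma+\xi'$, where $\xi'=(\Gamma'-\Gamma)X+W'$ and $W'\sim\set N(0,\Gamma'-\Gamma)$ is independent of $(X,W_\Gamma)$. The sum $\xi_{\Gamma'}$ is a sufficient statistic of $(\xi_\Gamma,\xi')$ for $X$. Hence $V_{\Gamma'}=\EE[X-\Sigma(W_\Gamma+W')|\xi_\Gamma,\xi']$, and $\EE[V_{\Gamma'}|\xi_\Gamma]=V_\Gamma$. Jensen's inequality gives the first claim. Next, $X-\Sigma W_\Gamma$ is the sum of the orthogonal terms $V_\Gamma$ and $(I+\Sigma\Gamma)(X-\EE[X|\xi_\Gamma])$. This gives~\eqref{eq:energy}.
\end{proof}

We also use the identity $\frac{d}{d\gamma}I(X;\xi_\gamma)=\frac12\mmse(X|\xi_\gamma)$ of~\cite{gsv}. Apply it with and without conditioning on $U$, where $U-X-\xi_\gamma$. As $\gamma\to\infty$, $I(U;\xi_\gamma)$ tends to $I(U;X)$, by data processing and lower semicontinuity. Therefore
\begin{equation}\label{eq:immse}
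I(X;U|\xi_\gamma)=\frac12\int_\gamma^\infty\big[\mmse(X|\xi_t)-\mmse(X|\xi_t,U)\big]\,dt .
\end{equation}

\subsection{Changing the side-information channel}
The next lemma bounds the probability of a set under one Gaussian channel by its probability under another.

\begin{lemma}\label{lem:path}
Let $X$ and $\Sigma$ be as above, and let $\nu,\delta>0$. For $t\in[0,1]$, let $A_t$ be a matrix, $\Lambda_t$ a symmetric matrix and $c_t$ a scalar, all smooth in $t$, such that
\[
\Lambda_0=A_0\Sigma A_0^T,\qquad \dot\Lambda_t=\nu I+2c_t\Lambda_t,\qquad C_t:=\Lambda_t-A_t\Sigma A_t^T\succ0\quad(t>0).
\]
Let $Y_t=A_tX+G_t$, with $G_t\sim\set N(0,C_t)$ independent of $X$. Put $\Gamma_t=A_t^TC_t^{-1}A_t$, realize $\xi_{\Gamma_t}$ as $A_t^TC_t^{-1}Y_t$, and set
\[
F_t=\dot A_tV_{\Gamma_t}+c_t(Y_t-A_tV_{\Gamma_t}),\qquad Q(\cdot|x)=\set N(A_1x,C_1+\delta I).
\]
Then, for every Borel set $\set A$,
\begin{equation}\label{eq:path}
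\log\frac1{\PP[A_0X+\sqrt{\nu+\delta}\,Z\in\set A]}\le\frac1{2\nu}\int_0^1\EE\|F_t\|^2dt+\Big(1+\frac{\|C_1\|}{\delta}\Big)\EE\log\frac1{Q(\set A|X)} .
\end{equation}
\end{lemma}
\begin{proof}
For $\eta>0$, let $\phi_t(y)=\log\big(\eta+\PP[y+\sqrt{\delta+\nu(1-t)}\,Z\in\set A]\big)$. This function and its derivatives are bounded, and $\partial_t\phi_t+\frac\nu2(\tr\nabla^2\phi_t+\|\nabla\phi_t\|^2)=0$. With all derivatives of $\phi_t$ evaluated at $Y_t$,
\[
\frac d{dt}\EE\phi_t(Y_t)=\EE\Big[\partial_t\phi_t+\langle\nabla\phi_t,\dot A_tX\rangle+\tfrac12\tr(\dot C_t\nabla^2\phi_t)\Big].
\]
The last term equals $\frac\nu2\tr\nabla^2\phi_t+\tr(B_t\nabla^2\phi_t)$, where $B_t=c_t\Lambda_t-\dot A_t\Sigma A_t^T$. Gaussian integration by parts gives $\EE\tr(B_t\nabla^2\phi_t)=\EE\langle\nabla\phi_t,B_tC_t^{-1}G_t\rangle$. With $W=A_t^TC_t^{-1}G_t$, we have
\[
\dot A_tX+B_tC_t^{-1}G_t=\dot A_t(X-\Sigma W)+c_t\big(Y_t-A_t(X-\Sigma W)\big).
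\]
The conditional expectation of this vector given $Y_t$ is $F_t$, because $\xi_{\Gamma_t}=\Gamma_tX+W$ is a sufficient statistic of $Y_t$ for $X$. Thus
\[
\frac d{dt}\EE\phi_t(Y_t)=\EE\Big[\langle\nabla\phi_t,F_t\rangle-\frac\nu2\|\nabla\phi_t\|^2\Big]\le\frac{\EE\|F_t\|^2}{2\nu}.
\]
At $t=0$, Jensen's inequality gives $\EE\phi_0(Y_0)\le\log(\eta+\PP[A_0X+\sqrt{\nu+\delta}Z\in\set A])$.

At $t=1$ we use reverse hypercontractivity~\cite{borell}. For standard Gaussian vectors $Z',Z''$ with coordinatewise correlation $\varrho\in[0,1)$ and a Borel set $\set B$, it gives
\[
\EE\log\PP[Z''\in\set B|Z']\ge(1-\varrho^2)^{-1}\log\PP[Z''\in\set B].
\]
By Jensen's inequality, this remains true if some coordinates have a smaller correlation. Apply it, given $X$ and in an eigenbasis of $C_1$, to $Y_1$ and $Y_1+\sqrt\delta Z$, with $\varrho^2=\|C_1\|/(\|C_1\|+\delta)$. We obtain $\EE\phi_1(Y_1)\ge(1+\|C_1\|/\delta)\,\EE\log Q(\set A|X)$. Integrating over $t$ and letting $\eta\to0$ proves~\eqref{eq:path}.
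\end{proof}

\subsection{Bound on the classification error}
\begin{theorem}\label{thm:finite}
In Model A, let $m\ge1$, and consider a test channel with rate $R<\infty$, distortion $D$ and error probability $D_s$. There is $r\in\prod_\ell(0,k_\ell]$ such that
\[
R\ge\Rf(r),\qquad D\ge\Df(r),\qquad D_s\ge p_{\min}\,e^{-m\Ef(r)-c\sqrt m},
\]
where $c$ depends only on $K$.
\end{theorem}
\begin{proof}
\emph{Choice of $r$.} Given $S$, the vector $S^TY$ is a copy of $\xi_1$. For $\tau\in(0,1]$, let $\mu_\ell(\tau)=\mmse(\Pi_\ell X|\xi_{1/\tau},U)/(md_\ell)$. By~\eqref{eq:genie} and~\eqref{eq:immse}, $R\ge\sum_\ell d_\ell R_\ell$, where
\[
R_\ell=\frac12\int_0^1\Big(\frac{k_\ell\tau}{k_\ell+\tau}-\mu_\ell(\tau)\Big)\frac{d\tau}{\tau^2}\ge0 .
\]
Define $r_\ell\in(0,k_\ell]$ by $R_\ell=\frac12\log\frac{1+1/r_\ell}{1+1/k_\ell}$. Then $R\ge\Rf(r)$ and
\begin{equation}\label{eq:balanceA}
\int_0^1\Big(\frac{r_\ell\tau}{r_\ell+\tau}-\mu_\ell(\tau)\Big)\frac{d\tau}{\tau^2}=0 .
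\end{equation}
Define $V_\Gamma$ by~\eqref{eq:V}, conditionally on $U$, with $\Sigma=\sum_\ell r_\ell\Pi_\ell$. By Lemma~\ref{lem:mono}, the function
\begin{equation}\label{eq:epsA}
\varepsilon_\ell(\tau):=\frac{\EE\|\Pi_\ell V_{1/\tau}\|^2}{md_\ell}-(k_\ell-r_\ell)=\frac{(\tau+r_\ell)^2}{\tau^2}\Big(\frac{r_\ell\tau}{r_\ell+\tau}-\mu_\ell(\tau)\Big)
\end{equation}
is non-increasing. By~\eqref{eq:balanceA}, its integral against the decreasing weight $(\tau+r_\ell)^{-2}$ is zero. Monotonicity and the association inequality give
\begin{equation}\label{eq:two}
\varepsilon_\ell(1)\le0,\qquad\int_0^1\varepsilon_\ell(\tau)\,d\tau\le0 .
\end{equation}
Revealing $S$ to the decoder and using the first inequality, we get $D\ge\sum_\ell d_\ell\mu_\ell(1)\ge\Df(r)$.

\emph{An intermediate channel.} Fix labels $g\ne h$, and let $\delta=1/(2\sqrt m)$ and $\nu=1-\delta$. For $f\in\{g,h\}$, consider the path
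\[
A_t=(1-t)f+t\,\frac{g+h}2,\qquad\Lambda_t=\Sigma+\nu tI,\qquad c_t=0 .
\]
The matrix $A_t$ is a contraction that commutes with $\Sigma$. Hence $C_t\succeq\nu tI$ and $\Gamma_t\preceq(\nu t)^{-1}I$. Both paths end at the same channel $Q$, and $1+\|C_1\|/\delta\le(1+\|K\|)/\delta$.

Let $\set A_{u,h}=\{y:\hat s(u,y)=g\}$, and let $\set A_{u,g}$ be its complement. The decoder errs on $\set A_{u,f}$ when $S=f$. Choose $J=J(U,X)\in\{g,h\}$ such that $Q(\set A_{U,J}|X)\ge1/2$. Since $S$ is independent of $(X,U,Z)$,
\[
\PP[JX+Z\in\set A_{U,J}]\le D_s/p_{\min}.
\]
Let $V'_\Gamma$ be defined like $V_\Gamma$, but conditionally on $(U,J)$. Apply Lemma~\ref{lem:path} to the law of $X$ given $(U,J)=(u,f)$, with $A_0=f$ and the set $\set A_{u,f}$. Use Lemma~\ref{lem:mono} to replace $\Gamma_t$ by $(\nu t)^{-1}I$, put $\tau=\nu t$, and average over $(U,J)$ by Jensen's inequality. This gives
\begin{equation}\label{eq:pair}
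\log\frac{p_{\min}}{D_s}\le\frac1{8\nu^2}\int_0^1\EE\|(g-h)V'_{1/\tau}\|^2d\tau+\frac{(1+\|K\|)\log2}{\delta}.
\end{equation}

\emph{Removing $J$.} The vector $V_{1/\tau}$ is the conditional expectation of $V'_{1/\tau}$ given $(U,\xi_{1/\tau})$. Apply~\eqref{eq:epsA} and~\eqref{eq:immse} to both $U$ and $(U,J)$, with the same $\Sigma$. We find
\[
\int_0^1\EE\|V'_{1/\tau}-V_{1/\tau}\|^2d\tau\le2(1+\|K\|)^2I(X;J|U,\xi_1)\le2(1+\|K\|)^2\log2 .
\]
By orthogonality, replacing $V'$ by $V$ in~\eqref{eq:pair} therefore costs only a constant.

\emph{Averaging over pairs.} The vector $V_{1/\tau}$ does not depend on the pair of labels. In the group case, average the bound over the pairs $(gf,hf)$ of~\eqref{eq:M}. In both cases the integral becomes $\int_0^1\EE\langle V_{1/\tau},M_{gh}V_{1/\tau}\rangle d\tau$. Since $M_{gh}$ is a non-negative combination of the $\Pi_\ell$, \eqref{eq:two} bounds it by
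\[
m\tr[M_{gh}(K-\Sigma)]=m\tr\big[(g-h)(K-\Sigma)(g-h)^T\big].
\]
Take the minimizing pair in~\eqref{eq:EA}. The claim follows from $\nu^{-2}\le1+6\delta$ and $\Ef(r)\le\frac12\tr K$.
\end{proof}

To deduce the converse of Theorem~\ref{thm:sym}, apply Theorem~\ref{thm:finite} for each $m$. A bounded rate keeps $r$ away from zero, so a subsequence of these vectors converges in $\prod_\ell(0,k_\ell]$. The remaining condition $E\le E_c$ holds even for a decoder that knows $X$.

\section{Examples: classification}\label{sec:example}

\subsection{Unknown sign}
Let $X$ have variance $\sigma_X^2$, and let the correlation coefficient be $\pm\rho$, with $0<\rho<1$ and the same variance of $Y$ in both classes. After scaling, this is Model A with $\set S=\{\pm1\}$ and $K=\rho^2/(1-\rho^2)$. In the original units, Theorem~\ref{thm:sym} gives the region
\begin{equation}
D\ge\sigma_X^2(1-\rho^2)e^{-2R},\qquad
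E\le\min\Big\{\frac{\rho^2(e^{2R}-1)}{2(1-\rho^2)(e^{2R}-\rho^2)},\ \frac12\log\frac1{1-\rho^2}\Big\}.
\end{equation}
The uncompressed exponent is thus reached at a finite rate. The plain Gaussian test channel has the same distortion, but its exponent is only $\frac12\log\frac{1+K}{1+r}$, which stays below $E_c$ at all rates.

The parameters of~\cite{wmd} are $\sigma_X^2=2$ and $\rho^2=1/2$. The exponent $E_c=\frac12\log2$ is reached at $r=1-\log2$, that is, at about $0.545$ bit per sample. Some other values follow, with exponents in nats.
\begin{center}
\begin{tabular}{l|cccc}
Rate (bit per sample)&0.1&0.25&0.5&1\\\hline
Minimum distortion&0.871&0.707&0.500&0.250\\
Optimal exponent&0.115&0.227&0.333&0.347\\
Exponent of the Gaussian test channel&0.061&0.128&0.203&0.280
\end{tabular}
\end{center}

\subsection{More than two classes}
\emph{Phase.} Let $d=2$, $K=kI$, and let $\set S$ consist of the rotations by multiples of $2\pi/|\set S|$. Then $L=1$ and $\Ef(r)=(k-r)\sin^2(\pi/|\set S|)$. The same $r$ is optimal for both tasks.

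\emph{Cyclic shift.} Let $K$ be circulant with spectrum $k_0,\dots,k_{d-1}$, and let $\set S$ consist of the cyclic shifts. With $r$ indexed by frequency and $r_\ell=r_{d-\ell}$,
\[
\Ef(r)=\frac12\min_{1\le t<d}\ \sum_{\ell=0}^{d-1}(k_\ell-r_\ell)\sin^2\frac{\pi\ell t}{d}.
\]

\emph{Permutation.} Let $K=kI_d$, and let $\set S$ consist of all permutations of the coordinates. The eigenspaces are the constant vectors, with parameter $r_1$, and their orthogonal complement, with parameter $r_2$. Then $\Ef(r)=(k-r_2)/2$. At a given positive rate, the distortion is minimized only by $r_1=r_2$, whereas $\Ef(r)$ is maximized by $r_1=k$. The two tasks conflict until the first choice reaches $E_c$.

\section{Conclusion}
For long Gaussian frames, we determined the rate-distortion-classification region when the labels are symmetries of the source that form a finite group or commute. We also determined it for two scalar classes whose correlations have a non-positive product. For the other mixtures of Model B, we found the best exponent at minimum distortion. With two classes, equal marginals and correlations of the same sign, this exponent can be exceeded at low rates by accepting more distortion. The full region in that case remains open, as does the exact function at a fixed frame length.

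\appendices

\section{Achievability in Theorem~\ref{thm:sym} and Theorem~\ref{thm:scalar}(a),(b)}\label{app:ach}
In Model B, put $\Sigma=r$. In Model A, we may assume $\Sigma\prec K$, because the achievable set is closed. In both models we then have $\Ef(r)>0$ and $E_c>0$.

\textbf{Test channel:} Draw $\tilde X$ from $X$ so that $\tilde X$ and $X-\tilde X$ are independent, with i.i.d.\ samples of laws $\set N(0,K-\Sigma)$ and $\set N(0,\Sigma)$. Fix a small $\eta>0$. Call the frame \emph{regular} if every entry of the empirical second-moment matrix of the $m$ samples of $(X,\tilde X)$ is within $\eta$ of its mean. Let $T$ be a blank symbol for a regular frame. Otherwise, let $T$ be $X$ rounded to the grid $m^{-2}\mathbb Z^N$. Set $U=(\tilde X,T)$.

\textbf{Rate:} A frame is irregular with probability $\pi=O(1/m)$. Given this event, each coordinate of $m^2T$ is an integer with second moment $O(m^4/\pi)$. Hence $H(T)\le\log2+O(\pi m\log(m/\pi))=o(m)$. Since $I(X;\tilde X|Y,S)=m\Rf(r)$, \eqref{eq:genie} shows that the rate is at most $\Rf(r)+o(1)$.

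\textbf{Irregular frames:} The decoder maximizes the likelihood of $Y$ given $X$, with $T$ in place of $X$. Rounding changes each log-likelihood by $O(m^{-3/2}(1+\|X\|+\|Y\|))$. This is at most $1$ outside an event of probability $e^{-\Omega(m^3)}$. An error then requires the true log-likelihood ratio in favor of a wrong class to be at least $-2$. By the Chernoff bound, this has probability $O(e^{-mE_c})$.

\textbf{Regular frames in Model A:} The decoder maximizes $\langle Y,g\tilde X\rangle$ over $g$. For $g\neq h$, let $\omega=\tr[(g-h)(K-\Sigma)(g-h)^T]$. Given $S=g$ and a regular pair $(X,\tilde X)$, the variable $\langle Y,(g-h)\tilde X\rangle$ is Gaussian, with mean $m(\omega/2+O(\eta))$ and variance $m(\omega+O(\eta))$. It is non-positive with probability at most $e^{-m(\omega/8-O(\eta))}$.

\textbf{Regular frames in Model B:} The decoder computes
\begin{equation}\label{eq:stat}
\hat z=(\hat b,\hat v),\qquad\hat b=\langle Y,\tilde X\rangle/\|\tilde X\|^2,\qquad\hat v=\|Y-\hat b\tilde X\|^2/m .
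\end{equation}
Given $S=j$ and a regular pair, $\hat b$ is Gaussian, and $m\hat v/\nu_j$ is an independent non-central chi-square variable with $m-1$ degrees of freedom. For fixed $\theta\in\RR^2$ with $2\theta_2\nu_j<1$, the conditional value of $\frac1m\log\EE e^{m\langle\theta,\hat z\rangle}$ is therefore
\[
\theta_1a_j+\frac{\theta_1^2\nu_j}{2(1-r)}+\frac{\theta_2a_j^2r}{1-2\theta_2\nu_j}-\frac12\log(1-2\theta_2\nu_j)+O(\eta+1/m).
\]
By~\eqref{eq:grad}, the main term is the Legendre transform of $H_j$.

For $i\ne j$, let $z^*$ minimize $\max\{H_i,H_j\}$. The minimum is positive, so $H_i(z^*)=H_j(z^*)$, and the two gradients at $z^*$ are non-zero and point in opposite directions. Say that $i$ loses to $j$ if $\langle\nabla H_i(z^*),\hat z-z^*\rangle\ge0$. In every pair at least one class loses. The decoder outputs the class that never loses, if there is one. By the Chernoff bound with $\theta=\nabla H_i(z^*)$, the true class $i$ loses to $j$ with probability at most $e^{-m(H_i(z^*)-O(\eta+1/m))}$.

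\textbf{Distortion:} The decoder uses the linear minimum mean squared error estimate of $X$ from $(\tilde X,Y)$ for the decoded class. For the true class, this estimate has distortion $\Df(r)$. By the Cauchy-Schwarz inequality, wrong labels add $O(\sqrt{D_s})=o(1)$. Letting $\eta\to0$ shows that $(\Rf(r),\Df(r),\min\{\Ef(r),E_c\})$ is achievable. \hfill$\square$

\section{Converse in Theorem~\ref{thm:scalar}(a),(b)}\label{app:conv}
Consider test channels with rate at most $\Rf(r)+o(1)$, distortion $D_m$, and error probability at most $e^{-m(E-o(1))}$. We know that $E\le E_c$. We show that $D_m\ge\Df(r)-o(1)$, and that $E\le\Ef(r)$ in each of two cases:
\begin{itemize}
\item case (a): $D_m\le\Df(r)+o(1)$;
\item case (b): there are two classes and $a_0a_1\le0$.
\end{itemize}

\subsection*{Rate and distortion}
Let $U'$ consist of $U$ and a function of $(U,X)$ with at most $m+1$ values, to be chosen below. This adds $o(1)$ to the rate. For the law of $X$ given $U'=u'$, and with $\Sigma=rI$, define $k=\EE\|X\|^2/m$ and
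\[
\varepsilon(y)=\frac{\EE\|V_\gamma\|^2}{m}-(k-r),\qquad y=\frac{r\gamma}{1+r\gamma}\in[0,1).
\]
We regard $k$ and $\varepsilon$ as random through $U'$. Then $k\to1$ in $L^1$. By Lemma~\ref{lem:mono}, $\varepsilon$ is non-decreasing, $\varepsilon\ge-k$, and
\[
\mmse(X|\xi_\gamma,U')/m=r(1-y)-(1-y)^2\,\EE\varepsilon(y).
\]
Let $y_j=r\gamma_j/(1+r\gamma_j)$. The rate constraint, with~\eqref{eq:genie} and~\eqref{eq:immse}, gives the first inequality below. Revealing $S$ to the decoder gives the second.
\begin{equation}\label{eq:RD}
\sum_jp_j\int_{y_j}^1\EE\varepsilon(y)\,dy\le o(1),\qquad D_m\ge\Df(r)-\sum_jp_j(1-y_j)^2\,\EE\varepsilon(y_j).
\end{equation}
Let $y_*=\min_jy_j$ and $\zeta=\int_{y_*}^1(\varepsilon(y)-\varepsilon(y_*))\,dy\ge0$. By monotonicity, the first inequality implies
\[
\sum_jp_j(1-y_j)\,\EE\varepsilon(y_j)+p_{\min}\EE\zeta\le o(1).
\]
Apply the association inequality to $1-y_j$ and $\EE\varepsilon(y_j)$, with weights proportional to $p_j(1-y_j)$. We obtain $D_m\ge\Df(r)+c\,\EE\zeta-o(1)$ for a constant $c>0$. This proves the bound on the distortion, and shows that $\EE\zeta\to0$ in case (a).

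Define $(\bar\varepsilon,\bar\zeta)=(\varepsilon(y_*),\zeta)$ in case (a), and $(\bar\varepsilon,\bar\zeta)=(\int_0^1\varepsilon,0)$ in case (b). In both cases $\int_{y_j}^1\varepsilon\ge(1-y_j)\bar\varepsilon$ for all $j$. Hence~\eqref{eq:RD} gives
\begin{equation}\label{eq:facts}
\bar\varepsilon\ge-k,\qquad\limsup_{m}\EE\bar\varepsilon\le0,\qquad\bar\zeta\ge0,\qquad\EE\bar\zeta\to0 .
\end{equation}

\subsection*{Intermediate channels}
Call $0$ and $1$ the two classes that attain the minimum in~\eqref{eq:EB}, and fix a small $\delta>0$. In the rest of this appendix, $\nu_j$ denotes the true noise variance minus $\delta$, and $H_j,\kappa_j$ are defined with these values. Let $E_\delta=\min\max\{H_0,H_1\}$. Evaluating at the minimizer for $\delta=0$ shows that $\limsup_{\delta\to0}E_\delta\le\Ef(r)$. It thus suffices to prove $E\le E_\delta$. Constants $C$ depend only on the model, $r$ and $\delta$.

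For $\lambda\in[0,1]$, put $\lambda_0=1-\lambda$ and $\lambda_1=\lambda$. Let $(b,v)$ minimize $\lambda_0H_0+\lambda_1H_1$. The minimum is at most $E_\delta$, and the minimizer is smooth in $\lambda$ by the implicit function theorem. Put $\beta_j=b-\kappa_ja_j$. Since $\beta_j/\kappa_j=(b-a_j)-b(1-1/\kappa_j)$, stationarity and~\eqref{eq:grad} give
\begin{equation}\label{eq:balance}
\frac{\lambda_0\beta_0}{\kappa_0\nu_0}+\frac{\lambda_1\beta_1}{\kappa_1\nu_1}=0 .
\end{equation}
So $b$ lies between $\kappa_0a_0$ and $\kappa_1a_1$, and $y_Q:=rb^2/v<1$. By compactness, $1-y_Q\ge1/C$. Let
\[
Q_\lambda(\cdot|x)=\set N\big(bx,(v-rb^2+\delta)I\big).
\]

We join class $j$ to $Q_\lambda$, dropping the index $j$ for the moment. With $l_t=1+(\kappa-1)t$, take the following scalars, viewed as multiples of the identity in Lemma~\ref{lem:path}:
\[
A_t=a+(b-a)t,\qquad\Lambda_t=l_t^2a^2r+\nu tl_t,\qquad c_t=(\kappa-1)/l_t .
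\]
They satisfy $\Lambda_0=a^2r$, $\dot\Lambda_t=\nu+2c_t\Lambda_t$ and $\Lambda_1=v$. In the variable $\tau=t/l_t\in(0,1/\kappa]$, for which $d\tau=dt/l_t^2$,
\begin{equation}\label{eq:psi}
\frac{rA_t^2}{\Lambda_t}=\psi(\tau):=\frac{r(a+\beta\tau)^2}{a^2r+\nu\tau}.
\end{equation}
The function $\psi$ is convex, with $\psi(0^+)\le1$ and $\psi(1/\kappa)=y_Q$. Hence
\begin{equation}\label{eq:chord}
\psi(\tau)\le1-\kappa\tau(1-y_Q)<1 .
\end{equation}
Thus $C_t\succ0$, and $\psi(\tau)$ is the value of $y$ that corresponds to $\Gamma_t$.

We have $F_t=(\beta/l_t)V_{\Gamma_t}+c_tY_t$ and $\beta/l_t+c_tA_t=b-a$. Given $U'$, we also have $\EE\langle V_{\Gamma_t},Y_t\rangle=mA_t(k-r)$ and $\EE\|Y_t\|^2=m(A_t^2(k-r)+\Lambda_t)$. Therefore, given $U'$,
\[
\EE\|F_t\|^2/m=(k-r)(b-a)^2+c_t^2\Lambda_t+\beta^2l_t^{-2}\varepsilon(\psi(\tau)).
\]
Since $\int_0^1c_t^2\Lambda_t\,dt=ra^2(\kappa-1)^2+\nu(\kappa-1-\log\kappa)$, we get
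\begin{equation}\label{eq:cost}
\frac1{2\nu m}\int_0^1\EE\|F_t\|^2dt=H(b,v)+\frac{(k-1)(b-a)^2}{2\nu}+\frac{\beta^2}{2\nu}\int_0^{1/\kappa}\varepsilon(\psi(\tau))\,d\tau .
\end{equation}

\subsection*{Bound on the correction term}
Restoring the class index, define
\[
\Theta=\sum_{j=0}^1\frac{\lambda_j\beta_j^2}{2\nu_j}\int_0^{1/\kappa_j}\varepsilon(\psi_j(\tau))\,d\tau,\qquad
\omega=\sum_{j=0}^1\frac{\lambda_j\beta_j^2}{2\nu_j\kappa_j}\in[0,C].
\]
We claim that, for every $\lambda$,
\begin{equation}\label{eq:claim}
\Theta\le\omega\bar\varepsilon+C\bar\zeta .
\end{equation}
In case (a), \eqref{eq:chord} and monotonicity bound the $j$th integral by $\kappa_j^{-1}(\varepsilon(y_*)+\zeta/(1-y_Q))$. This gives~\eqref{eq:claim}.

In case (b), by exchanging the classes and changing the sign of $Y$ if needed, assume $a_0\le0\le a_1$ and $b\ge0$. Then $\beta_0\ge0$. By~\eqref{eq:balance}, either $\Theta=\omega=0$, or $0<\lambda<1$ and $\beta_0>0>\beta_1$. In the latter situation, the two functions~\eqref{eq:psi} consist of at most three monotone pieces:
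\begin{enumerate}
\item $\psi_0$ decreases from $1$ to $0$ (absent if $a_0=0$);
\item $\psi_0$ then increases from $0$ to $y_Q$ (absent if $b=0$);
\item $\psi_1$ decreases from $1$ to $y_Q$.
\end{enumerate}
Changing variables gives $\Theta=\int_0^1w(y)\varepsilon(y)\,dy$ with $\int_0^1w=\omega$. Each piece contributes the density $\lambda_j\beta_j^2/(2\nu_j|\psi_j'|)$ on its range. By convexity of $\psi_j$, each such density is non-increasing in $y$ on that range.

If $b>0$, pieces 2 and 3 meet at $y_Q$, where
\[
\psi_j'=y_Q\kappa_j\Big(\frac{2\beta_j}{b}-\frac{\kappa_j\nu_j}{v}\Big).
\]
At this point, the density of piece 2 is at least $\lambda_0\beta_0b/(4\nu_0\kappa_0y_Q)$. The density of piece 3 is at most $\lambda_1|\beta_1|b/(4\nu_1\kappa_1y_Q)$. These two numbers are equal by~\eqref{eq:balance}. Hence $w$ is non-increasing on all of $(0,1)$. The association inequality gives $\Theta\le\omega\int_0^1\varepsilon$, which is~\eqref{eq:claim}.

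\subsection*{Choice of the channel and conclusion}
Let $\set A_{u,0}=\{y:\hat s(u,y)\ne0\}$, and let $\set A_{u,1}$ be its complement. The decoder errs on $\set A_{u,j}$ when $S=j$. Let $\lambda^*(u,x)$ be the smallest $\lambda$ with $Q_\lambda(\set A_{u,0}|x)\ge1/2$, and let it be $1$ if there is none. By continuity, $Q_{\lambda^*}(\set A_{u,j}|x)\ge1/2$ whenever $\lambda^*_j>0$.

Round $\lambda^*(U,X)$ to a nearest multiple $\lambda$ of $1/m$, and set $U'=(U,\lambda)$. The relative entropy of $Q_{\lambda^*}(\cdot|x)$ with respect to $Q_\lambda(\cdot|x)$ is at most $C(m+\|x\|^2)/m^2$. Also, $\lambda_j>0$ implies $\lambda_j^*>0$. By data processing,
\[
\log\frac1{Q_\lambda(\set A_{u,j}|x)}\le C\Big(1+\frac{\|x\|^2}{m}\Big)\qquad\text{whenever }\lambda_j>0 .
\]
Let $\pi_j$ be the error probability given $U'$ and $S=j$. Apply Lemma~\ref{lem:path} to the law of $X$ given $U'$, for each class with $\lambda_j>0$. Together with~\eqref{eq:cost} and~\eqref{eq:claim}, this gives
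\begin{equation}\label{eq:final}
\sum_{j:\lambda_j>0}\frac{\lambda_j}{m}\log\frac1{\pi_j}\le E_\delta+\omega\bar\varepsilon+C\Big(\bar\zeta+|k-1|+\frac{1+k}{m}\Big).
\end{equation}

Suppose that $E\ge E_\delta+3\eta$ for some $\eta>0$. By Markov's inequality, the left side of~\eqref{eq:final} is at least $E-\eta$ with probability tending to one. The last term tends to zero in probability. So $\omega\bar\varepsilon\ge\eta$, and hence $\bar\varepsilon\ge\eta/C$, with probability tending to one. On the complementary event, $\bar\varepsilon\ge-k$, and $k\to1$ in $L^1$. It follows that $\liminf_m\EE\bar\varepsilon\ge\eta/C$, which contradicts~\eqref{eq:facts}. Thus $E\le E_\delta$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:scalar}(c)}\label{app:same}
Assume $0<a_0<a_1<1$ without loss of generality, and let $q=1-r\to0$. The minimizer $z^*=(b^*,v^*)$ in~\eqref{eq:EB} has $b^*\in[a_0,a_1]$ and $v^*\in[1-a_1^2q,1-a_0^2q]$. Hence $\kappa_j=1+O(q)$ and $H_j(z^*)=q(b^*-a_j)^2/(2\nu_j)+O(q^2)$. Since $H_0(z^*)=H_1(z^*)$, $b^*$ tends to the point $\bar b\in(a_0,a_1)$ with $(\bar b-a_0)/\sqrt{\nu_0}=(a_1-\bar b)/\sqrt{\nu_1}$. Therefore
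\begin{equation}\label{eq:slopes}
\Ef(r)=e_0q+o(q),\qquad e_0=\frac{(\bar b-a_0)^2}{2\nu_0},\qquad\Rf(r)=\frac{p_0\nu_0+p_1\nu_1}{2}\,q+o(q).
\end{equation}
The inequality $\bar b-a_0<(\bar b+a_0)(1-a_0^2)$ is equivalent to $a_0(\bar b+a_0)<2$, which holds. We can thus fix a number $\alpha$ with
\[
a_0^2/2<\alpha<\bar b^2/2-e_0 .
\]

\textbf{Test channel:} Modify the scheme of Appendix~\ref{app:ach} by placing $\tilde X$ at a uniform position in a list $\set L$ of $M=\lceil e^{mq\alpha}\rceil$ vectors. The other entries are $\set N(0,qI)$ vectors, independent of each other and of everything else. Set $U=(\set L,T)$. This is the binning of~\cite{sha}, written as a test channel. Irregular frames are classified as before. For a regular frame, the decoder considers the entries whose squared norm per sample is within $\eta$ of $q$. It declares class $1$ if, for one of them, the statistic~\eqref{eq:stat} lies in the half-plane $\set H$ where class $0$ loses. It outputs $\hat x=0$, so the distortion is $1$.

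\textbf{Error probability:} The only new error event is that $S=0$ and one of the added entries gives a statistic in $\set H$. By~\eqref{eq:grad}, $\set H=\{z:\langle\theta,z-z^*\rangle\ge0\}$ with $\theta_1=qb^*$ and $\theta_2=O(q)$. The vector $Y\sim\set N(0,I)$ is independent of an added entry. As $m\to\infty$ and then $\eta\to0$, the Chernoff bound for one entry has exponent
\[
\langle\theta,z^*\rangle-\frac{\theta_1^2}{2q}+\frac12\log(1-2\theta_2)=\frac{q\bar b^2}{2}+o(q).
\]
The union bound subtracts $q\alpha$, which leaves more than $\Ef(r)$ for small $q$. The scheme thus still achieves $\Ef(r)$, which is below $E_c$ for small $q$.

\textbf{Rate:} Let $\iota$ be the information density of $(X,\tilde X)$. The density of $\set L$ given $X$, relative to its marginal law, is the average of $e^{\iota(X,\tilde x)}$ over the entries $\tilde x$. Each added entry contributes a term of conditional mean $1$. By Jensen's inequality and the law of large numbers, and since $q\alpha<\frac12\log\frac1r$,
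\[
I(X;\set L)\le\EE\log\big(1+e^{\iota(X,\tilde X)}/M\big)\le m\Big(\frac12\log\frac1r-q\alpha\Big)+o(m).
\]
For class $0$ we use $I(X;\set L|Y,S=0)\le I(X;\set L)$. For class $1$ we use $I(X;\set L|Y,S=1)\le I(X;\tilde X|Y,S=1)$. The limiting rate is then at most
\[
\Big(p_0\big(\tfrac12-\alpha\big)+\frac{p_1\nu_1}{2}\Big)q+o(q).
\]
Because $\frac12-\alpha<\nu_0/2$, this slope is strictly smaller than the slope of $\Rf$ in~\eqref{eq:slopes}. Let $c$ lie strictly between the two slopes. For small $R$, the choice $q=R/c$ has rate at most $R$ and exponent $e_0R/c+o(R)$. This exceeds $E^\star(R)=2e_0R/(p_0\nu_0+p_1\nu_1)+o(R)$. \hfill$\square$

\end{document}
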